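# The value of active learning for multi-group mean estimation with overlapping groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst with a budget of $T$ samples wants to estimate the mean outcome of each of $G$ groups. The theory for disjoint groups rests on a static benchmark: the analyst adapts in order to learn the variances, and is compared with the best fixed allocation. We ask whether adaptivity has any further use when the groups overlap arbitrarily, and when the groups and their intersections far outnumber the samples.

We introduce a design complexity that determines the minimax error of fully adaptive policies, for every family of groups, up to a factor $(\log\log G)^{1+o(1)}$. A two-wave algorithm attains it, given upper confidence bounds on the scale of the outcomes. The factor is real. We construct groups for which an adaptive policy beats every static design by $(\log\log G)^{1-o(1)}$, although all scales are known and equal. To come within a large constant factor $\ell$ of the adaptive error, a static design needs $(\log G)^{\Theta(1/\ell)}$ times the budget in the worst case. The analysis extends to every norm and to finite populations.

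## 1. Introduction

A survey or a clinical trial is rarely read one partition at a time. The same respondent counts toward her age bracket, her region, her income band, and every combination of these. With $d$ binary attributes there are $2^d$ intersections, and the groups of interest can be more numerous still. Data collection that serves all of them must let each sample count toward many groups.

Aznag, Cummings and Elmachtoub (2025) developed an active learning framework for *disjoint* groups. Their algorithm, Variance-UCB, turns upper confidence bounds on the variances into a sampling rule, and approaches the best static allocation for known variances. Applying it to the intersections of overlapping groups would take at least one sample per intersection.

Overlap also puts the static benchmark in doubt. A sample from one group now carries information about others, so an active policy could use its early observations to decide which groups deserve a closer look. Two questions arise even when the variances are known. How accurately can all the means be estimated? And how much of that accuracy requires adaptivity?

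We divide the population into cells, and let $\sigma_x$ bound the scale of the outcomes in cell $x$. We write $R^{\rm act}_T(\sigma)$ for the smallest worst-case value of

$$\mathbb E\max_{g\in[G]}|\hat\mu_g-\mu_g|$$

that an active policy can achieve with $T$ samples. We write $R^{\rm stat}_T(\sigma)$ for the same quantity when all sampling decisions are made in advance.

### 1.1. Our contributions

- **A complexity measure for every family of groups.** We define a design complexity $K_T(\sigma)$, an optimized sum of a bias and a Gaussian width. Theorems 4.1 and 4.2 give
$$\frac{c\,K_T(\sigma)}{L\log L}\le R^{\rm act}_T(\sigma)\le R^{\rm stat}_T(\sigma)\le C\,K_T(\sigma),$$
where $L$ is of order $\min\{\log\log G,\log T\}$. Nothing is assumed about the overlaps, and the constants do not depend on the number of cells.

- **The value of adaptivity.** A factor of this size cannot be avoided (Theorem 4.3 and Table 1). We also determine, up to constants in the exponent, how much extra budget a static design needs in order to compensate.

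- **Unknown variances.** Our algorithm, Design-UCB, accepts any external confidence bounds on the scales. When these are tight up to a constant, two waves of sampling come within $O(L\log L)$ of every active policy that knows the scales.

- **Other norms and finite populations.** Under any norm, the gain from adaptivity is at most $(\log\min\{G,T\})^{1+o(1)}$. A similar bound holds for fixed, noiseless outcomes.

- **A method for lower bounds against active policies.** We show that any policy can be run on a random background of decoys, so that it gathers no more information about *any* signal than one fixed design would (Lemma 6.1).

| Loss | Argument | $R^{\rm stat}_T/R^{\rm act}_T$ |
|---|---|---|
| Largest error | Two-point bound and union bound | $O(\sqrt{\log G})$ |
| | Theorems 4.1 and 4.2 | $O(\log\log G\cdot\log\log\log G)$ |
| | Theorem 4.3, for some families | $\Omega(\log\log G/\log\log\log G)$ |
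| Any norm | Two-point bound and union bound | $O(\sqrt{\min\{G,T\}})$ |
| | Corollary 5.2 | at most $(\log\min\{G,T\})^{1+o(1)}$ |

**Table 1.** The gain from adaptivity when the scales are known. The elementary bounds are the case $\ell=1$ of Theorem 4.2(b). For exponentially many groups they leave a polynomial gap.

### 1.2. Related work

Active estimation of disjoint group means goes back to Antos et al. (2010) and Carpentier et al. (2011). Wei et al. (2025) sharpen the regret bounds of Aznag et al. (2025) and treat linear contexts. Aznag et al. (2026) prove local minimax lower bounds for general hypothesis classes. These papers measure the cost of learning a static allocation. For disjoint groups their guarantees are finer than ours, since we do not track constant factors.

Large overlapping families are standard in algorithmic fairness (Hébert-Johnson et al. 2018, Kearns et al. 2018). Rittler and Chaudhuri (2023) study active classification for such groups. Hu et al. (2022) relate the sample size for matching many group means to metric entropy. Their sampling distribution is fixed, and their bounds differ by a polynomial in the accuracy. Maiti et al. (2026) compare static and adaptive designs for a different task, finding a near-best arm in a linear bandit.

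Our complexity measure has several ancestors. Donoho (1994) showed that the best trade-off between bias and variance determines the minimax error for one linear functional. Juditsky and Nemirovski (2020) combine such estimates for many functionals under a given design. The sum of an $\ell_1$ term and a Gaussian width appears in the Bernoulli theorem of Bednorz and Latała (2014). Our estimator combines chaining with robust means, as do Bartl and Mendelson (2025). The new content is in Theorems 4.2 and 4.3.

The closest earlier question is the adaption problem for randomized algorithms (Novak 1996). Heinrich (2024) showed that adaptivity gives polynomial gains for computing the row means of a matrix in certain $L_p$ balls. There the scale of each row is unknown. We bound what remains once all scales are known, for every linear target. We know of no earlier general bound beyond the elementary ones in Table 1.

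Our proofs borrow four ideas. Hiding one input among independent copies comes from direct-sum arguments (Bar-Yossef et al. 2004). The copies are combined by a variant of the complex Riesz product. Conditional means are controlled by mutual information, as in Russo and Zou (2016). The active policy of Theorem 4.3 uses the Fourier weight estimates of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993).

### 1.3. Organization of the paper and notation

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the main bounds, Section 5 instantiates them, and Section 6 contains the main proofs. Section 7 concludes. The remaining proofs are in the appendices.

Products and inequalities between vectors are coordinatewise. The letters $c$ and $C$, without subscripts, denote positive universal constants that may change between occurrences. Logarithms are natural unless a base is shown.

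We use the median-of-means estimator (Lugosi and Mendelson 2019). For $\varepsilon\le1$ and $\delta\le1/2$, it takes $C\varepsilon^{-2}\log(1/\delta)$ independent copies of a variable and, with probability at least $1-\delta$, returns the mean to within $\varepsilon$ standard deviations.

## 2. Problem formulation

The population consists of $N$ *cells*, the finest units that the analyst can target. A cell may be an intersection of attributes or a single person. Sampling cell $x$ returns an independent draw from an unknown distribution $\mathcal D_x$ with mean $\theta_x$.

There are $G\ge2$ groups. Group $g$ has a known weight vector $a_g\in\mathbb R^N$, and its mean is $\mu_g=\langle a_g,\theta\rangle$. When the group is a set of cells, $a_{g,x}$ is the share of its members in cell $x$. We allow arbitrary real weights, so contrasts between groups are also covered.

A cell that is never sampled needs some bound on its mean. We therefore measure scale around a baseline $m\in\mathbb R^N$. For $\sigma\in(0,\infty)^N$, the hypothesis class is

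$$\mathcal H(m,\sigma)=\big\{\mathcal D:\ \mathbb E_{Y\sim\mathcal D_x}(Y-m_x)^2\le\sigma_x^2\ \text{ for every }x\big\}.$$

An instance belongs to this class when $m$ and $\sigma$ are its own means and standard deviations. The class imposes no other tail condition.

An *active policy* chooses, at each time $t\le T$, a cell $X_t$ from a distribution that depends on the history, and observes $Y_t\sim\mathcal D_{X_t}$. It then outputs any estimate $\hat\mu\in\mathbb R^G$. The policy is *static* if $(X_1,\dots,X_T)$ is drawn, from any joint distribution, before the first observation. The benchmark is

$$R^{\rm act}_T(\sigma)=\inf_{\text{active policies}}\ \sup_{\mathcal D\in\mathcal H(m,\sigma)}\mathbb E\|\hat\mu-\mu\|_\infty,$$

and $R^{\rm stat}_T(\sigma)$ is defined in the same way over static policies. The policies in both definitions know $m$ and $\sigma$. By translation, neither value depends on $m$.

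For disjoint groups, Aznag et al. (2025) score an allocation by a norm of the variances of the sample means. With overlap, the estimator is itself part of the problem, so we score the actual error.

## 3. Design-UCB algorithm

As in Variance-UCB, we leave the estimation of scales to an external routine.

**Definition 3.1 (UCB-procedure).** A UCB-procedure uses at most $T/2$ samples. It returns a baseline $\hat m\in\mathbb R^N$ and scale bounds $\hat\sigma\in(0,\infty)^N$.

The analyst must then choose how many samples $n_x$ each cell receives in expectation. These numbers may be far below one. She may also replace $a_g$ by a vector $c_g$ that is easier to estimate, at the price of some bias.

**Definition 3.2 (Design complexity).** Let $Z$ be a standard Gaussian vector in $\mathbb R^N$. For $n\in(0,\infty)^N$, put

$$K(n;\sigma)=\inf_{c_1,\dots,c_G\in\mathbb R^N}\Big[\max_g\sum_x\sigma_x|a_{g,x}-c_{g,x}|+\mathbb E\max_g\Big|\sum_x\frac{c_{g,x}\sigma_xZ_x}{\sqrt{n_x}}\Big|\Big].\tag{3.1}$$

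For real $T>0$, put $K_T(\sigma)=\inf\{K(n;\sigma):\sum_xn_x=T\}$.

For disjoint groups with one cell each, the choice $c_g=a_g$ gives $\mathbb E\max_g\sigma_g|Z_g|/\sqrt{n_g}$, the error of Gaussian sample means. In general, the first term ignores features too fine to be seen with the budget, and the second credits groups for the samples they share. Rescaling $n$ shows that

$$K_{\lambda T}(\sigma)\le K_T(\sigma)\le\sqrt\lambda\,K_{\lambda T}(\sigma)\qquad(\lambda\ge1).\tag{3.2}$$

The estimator uses the majorizing measure theorem in the following form.

**Lemma 3.1 (Talagrand 2021).** *Let $\xi$ be a centered Gaussian vector, and let $d(u)^2=\mathbb E\langle u,\xi\rangle^2$. Any vectors $c_1,\dots,c_G$ can be written as finite sums $c_g=\sum_{j\ge1}u_g^j$ such that $u_g^j$ takes at most $4^{2^j}$ values as $g$ varies, and*

$$\max_g\sum_j2^{j/2}d(u_g^j)\le C\,\mathbb E\max_g|\langle c_g,\xi\rangle|.$$

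The $u_g^j$ are the increments between successive nets of an optimal admissible sequence for $\{0,c_1,\dots,c_G\}$, started at $0$.

### 3.1. The algorithm

Let $[y]_\tau$ denote $y$ clipped to $[-\tau,\tau]$.

**Algorithm 1: Design-UCB**

1. Run the UCB-procedure to obtain $(\hat m,\hat\sigma)$. Set $T'=\lceil T/2\rceil$.
2. Choose $n$ with $\sum_xn_x=T'$, and vectors $c_g$, for which the bracket in (3.1) at scale $\hat\sigma$ is at most $2K_{T'}(\hat\sigma)$.
3. Decompose the $c_g$ by Lemma 3.1, with $\xi=\hat\sigma Z/\sqrt n$.
4. Draw $X_1,\dots,X_{T'}$ independently from $n/T'$, and observe $Y_1,\dots,Y_{T'}$.
5. Output
$$\hat\mu_g=\langle a_g,\hat m\rangle+\sum_j\sum_{t\le T'}\Big[\frac{u^j_{g,X_t}\,(Y_t-\hat m_{X_t})}{n_{X_t}}\Big]_{2^{-j/2}d(u_g^j)}.$$

## 4. Error analysis for Design-UCB

### 4.1. Main bounds

**Theorem 4.1 (Upper bound).** *Fix an instance $\mathcal D$, a scale vector $\sigma$ and $\rho\ge1$. Let $\mathcal A$ be the event that $\mathcal D\in\mathcal H(\hat m,\hat\sigma)$ and $\hat\sigma\le\rho\sigma$. Then Design-UCB satisfies*

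$$\mathbb E\big[\|\hat\mu-\mu\|_\infty\mathbf 1_{\mathcal A}\big]\le C\rho\,K_T(\sigma).$$

*In particular, $R^{\rm stat}_T(\sigma)\le CK_T(\sigma)$.*

Our main result says that no active policy does much better. Put

$$D=\min\{T,\log(2G)\},\qquad L=\max\{3,\log D\}.$$

**Theorem 4.2 (Lower bound for all active policies).** *For every family of groups, every $\sigma$ and every budget $T\ge1$:*

*(a) $K_T(\sigma)\le C\,L\log L\cdot R^{\rm act}_T(\sigma)$.*

*(b) For every integer $\ell\ge1$, $\ K_{50\ell D^{1/\ell}T}(\sigma)\le700\,\ell\cdot R^{\rm act}_T(\sigma)$.*

*Both statements remain true if $R^{\rm act}_T$ is defined using only outcomes in $\{m_x-\sigma_x,\,m_x+\sigma_x\}$.*

On the event $\mathcal A$, Design-UCB is therefore within a factor $C\rho L\log L$ of the best active policy that knows the scales. The upper bound needs only second moments, while the lower bound holds for binary outcomes. Tails thus have almost no effect on the minimax error.

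### 4.2. The value of adaptivity

One might expect the factor $L$ to be an artifact of the proof. The next theorem shows otherwise, with groups that are ordinary sets of cells.

**Theorem 4.3 (Active policies can win).** *Let $\ell\ge2$ be an integer and let $b\ge2$ be a power of two. There are a population with $\log(2G)\le b^{3\ell}$ and a budget $T\le C\ell^7b^{2\ell}$ such that, for $\sigma\equiv1$,*

$$R^{\rm act}_T\le\frac5\ell,\qquad\text{while}\qquad R^{\rm stat}_{T'}\ge\frac18\quad\text{for all }T'\le c\,\ell^{-7}b\,T.$$

*The lower bound holds even for deterministic outcomes.*

For fixed $\ell$ and large $b$, a static design needs at least $c\ell^{-7}(\log G)^{1/(3\ell)}$ times the budget to come within a factor less than $\ell/40$. By Theorems 4.1 and 4.2(b), $C\ell(\log G)^{1/\ell}$ times the budget always suffices for a factor $C\ell$. The exponent is therefore of order $1/\ell$. At equal budgets we obtain the following.

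**Corollary 4.1.** *For large $G$, the supremum $\Gamma(G)$ of $R^{\rm stat}_T(\sigma)/R^{\rm act}_T(\sigma)$ over all budgets, scales and families of at most $G$ groups satisfies*

$$c\,\frac{\log\log G}{\log\log\log G}\le\Gamma(G)\le C\log\log G\cdot\log\log\log G.$$

*Proof.* The upper bound combines Theorems 4.1 and 4.2(a). For the lower bound, apply Theorem 4.3 with the smallest $b$ for which $c\ell^{-7}b\ge3$. The ratio is at least $\ell/40$, and the number of groups is at most $\exp\exp(C\ell\log\ell)$. Take the largest $\ell$ for which this is at most $G$. ∎

## 5. Instantiation of the bounds for specific settings

The proofs for this section are in Appendix C.

### 5.1. Unknown variances

**Corollary 5.1.** *In each case below there is a UCB-procedure for which the event $\mathcal A$ of Theorem 4.1, with $\rho=3$, has probability at least $1-\delta$.*

*(a) Few cells. Each $\mathcal D_x$ has an arbitrary unknown mean, unknown variance $\sigma_x^2$ and kurtosis at most $\kappa$, and $T\ge C\kappa N\log(2N/\delta)$.*

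*(b) Log-linear scales. In each cell, $\mathbb EY^2=\sigma_x^2$ and $\mathbb EY^4\le\kappa\sigma_x^4$. Moreover $\log\sigma_x=\langle\beta,\phi_x\rangle$ for known features $\phi_x\in\mathbb R^d$ and unknown $\beta$, and $T\ge C\kappa d^3\log(2d/\delta)$.*

Part (a) includes disjoint groups, where $N=G$. In part (b) the required budget depends on neither $N$ nor $G$, and the scales may differ by arbitrarily large factors.

### 5.2. Other norms

**Corollary 5.2.** *Replace the loss $\|\hat\mu-\mu\|_\infty$ by any norm of $\hat\mu-\mu$. Then $R^{\rm stat}_T(\sigma)\le CL'\log L'\cdot R^{\rm act}_T(\sigma)$, where $L'=\max\{3,\log\min\{T,G\}\}$.*

This covers every $p$-norm of the errors.

### 5.3. Finite populations

Suppose that each cell is one person with a fixed outcome $y_x\in[-1,1]$. The task is then to approximate a linear map on the unit ball of $\ell_\infty^N$ from $T$ coordinates.

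**Corollary 5.3.** *If an active policy with $T$ samples has expected error at most $M$ for every $y\in[-1,1]^N$, then some static policy with $3T$ samples has expected error at most $CL\log L\cdot M$ for every such $y$.*

Whatever the linear map, the factor is $O(\log T\log\log T)$. The populations used in Corollary 4.1 show that it is at least $c\log T/\log\log T$ for infinitely many $T$.

## 6. Proofs of Theorems 4.2 and 4.3

A common way to prove a lower bound is to plant a signal in a random place. Against an active policy this can fail, because the policy may locate the signal cheaply and then spend its budget there. We first remove that advantage with decoys. We then use the policy repeatedly, to compress a random signal whose size witnesses $K_T$.

In Sections 6.1–6.4 we take $m=0$ and $\sigma\equiv1$, by absorbing $\sigma_x$ into the weights. We write

$$\|v\|=\max_g|\langle a_g,v\rangle|,\qquad|v|_n^2=\sum_xn_xv_x^2.$$

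Fix an active policy with $T$ samples whose expected error is at most $M$ on every instance with outcomes $\pm1$. By Jensen's inequality, we may assume that its estimate is a function of the transcript $(X_t,Y_t)_{t\le T}$.

### 6.1. Probes

**Definition 6.1 (Probe).** A probe consists of:

- a random *background* $B$;
- a *multiplier* $W=W(B)\in[-1,1]^N$;
- for each input $v\in[-1,1]^N$, a law $\mathsf P_{B,v}$ on a finite set of messages;
- a *decoder* $\psi(B,U)\in\mathbb R^G$, applied to the message $U\sim\mathsf P_{B,v}$.

It is an $(n,\eta,\varepsilon)$-probe if, for all $x$ and $v$,

$$\mathbb EW_x\ge1-\eta,\tag{P1}$$
$$\mathbb E\,\mathrm{KL}(\mathsf P_{B,v}\,\|\,\mathsf P_{B,0})\le|v|_n^2,\tag{P2}$$
$$\mathbb E\max_g|\psi_g(B,U)-\langle a_g,Wv\rangle|\le\varepsilon.\tag{P3}$$

A probe estimates the group means of a slightly damaged copy of its input, and obeys the information bound of the static design $n$. Properties (P2) and (P3) extend, in expectation, to random inputs independent of $B$.

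We may assume equality in (P1). To arrange it, multiply both the input and the multiplier by $\gamma$, where $\gamma_x=(1-\eta)/\mathbb EW_x\le1$.

### 6.2. Key argument: hiding the signal among decoys

**Lemma 6.1 (Every active policy yields a probe).** *For every $\eta\in(0,1)$ there is an $(n,\eta,4M)$-probe with $n\ge0$ and $\sum_xn_x=T/\eta$.*

*Proof.* Let $\mathbb P_\theta$ be the law of the transcript when the outcomes are $\pm1$ with means $\theta$. Let $\bar n_x(\theta)$ be the expected number of samples from cell $x$. For $\theta,\theta'\in[-\frac12,\frac12]^N$, the chain rule and the bound $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le\frac43\sum_x\bar n_x(\theta)(\theta_x-\theta'_x)^2.\tag{6.1}$$

*Step 1: superposing signals.* For $v\in[-1,1]$, define the complex number

$$z(v)=1-\frac{v^2}4+\frac{\mathrm iv}2,\qquad\text{and put}\qquad y(v)=1-|z(v)|^2=\frac{v^2}4\Big(1-\frac{v^2}4\Big).$$

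Then $0\le y(v)\le1$ and $|z(v)-1|^2\le\frac53y(v)$. We apply $z$ to vectors coordinatewise.

A background is a vector $B\in\mathbb C^N$ with all $|B_x|\le1$. It defines the means $\theta(B)=\frac12\operatorname{Im}B$. On input $v$, the probe runs the policy independently on $\theta(Bz(v))$ and on $\theta(Bz(-v))$. Its message is the pair of transcripts. We have

$$2\big[\theta(Bz(v))-\theta(Bz(-v))\big]=(\operatorname{Re}B)\,v.$$

So take $W=\operatorname{Re}B$, and decode by twice the difference of the two estimates. Then (P3) holds with $\varepsilon=4M$, whatever the law of $B$.

Write $\Delta(B,v)=\mathrm{KL}(\mathsf P_{B,v}\|\mathsf P_{B,0})$. This function is continuous, and even in $v$. By (6.1),

$$\Delta(B,v)\le\frac59\sum_{\pm}\sum_x\bar n_x\big(\theta(Bz(\pm v))\big)\,|B_x|^2\,y(v_x).\tag{6.2}$$

*Step 2: a background for a given input distribution.* Let $\nu$ be a finitely supported distribution of inputs, and let $s=\max_x\int v_x^2\,d\nu$. We construct a background that satisfies (P1) and

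$$\int\mathbb E\,\Delta(B,v)\,d\nu(v)\le\frac{Ts}\eta.\tag{6.3}$$

If $s=0$, take $B\equiv1$. Otherwise let $k=1+\lfloor4\eta/s\rfloor$. Draw $v^1,\dots,v^k$ independently from $\nu$, and multiply each by an independent uniform sign. The vector $v^1$ plays the input, and the others are decoys. Put $B=\prod_{j\ge2}z(v^j)$. The signs give

$$\mathbb EB_x=\Big(1-\frac14\int v_x^2\,d\nu\Big)^{k-1}\ge1-\frac{(k-1)s}4\ge1-\eta,$$

which is (P1).

Let $\Theta=\theta\big(\prod_{j\ge1}z(v^j)\big)$ and $y_x^j=y(v_x^j)$. By (6.2) and the symmetry of $v^1$, the left side of (6.3) is at most

$$\frac{10}9\,\mathbb E\sum_x\bar n_x(\Theta)\,y_x^1\prod_{j\ge2}(1-y_x^j)=\frac{10}{9k}\,\mathbb E\sum_x\bar n_x(\Theta)\sum_{i=1}^ky_x^i\prod_{j\ne i}(1-y_x^j).$$

The equality holds because $\Theta$ is a symmetric function of $v^1,\dots,v^k$. The policy cannot tell the input from a decoy.

The inner sum is the probability of exactly one success in $k$ independent trials, so it is at most one. The whole expression is thus at most $10T/(9k)$. Since $k\ge4\eta/s$, this proves (6.3).

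*Step 3: one background for all inputs.* Consider pairs $(\Lambda,q)$, where $\Lambda$ is a law of backgrounds satisfying (P1) and $q$ is a probability vector on the cells. These pairs form a convex, weakly compact set. For each input $v$, the function

$$F_v(\Lambda,q)=\int\Delta(B,v)\,d\Lambda(B)-\frac T\eta\sum_xq_xv_x^2$$

is continuous and affine on this set.

For every finitely supported $\nu$, Step 2 supplies a pair with $\int F_v\,d\nu\le0$: let $q$ be the point mass at a cell attaining $s$. By the minimax theorem, for every finite set of inputs some pair has $F_v\le0$ on the whole set. By compactness, one pair has $F_v\le0$ for all $v$. This is (P2) with $n=Tq/\eta$. ∎

We can also reduce $\eta$ by repetition, paying in error instead of budget. The proofs of the next three lemmas are in Appendix B.

**Lemma 6.2 (Repetition).** *An $(n,\frac14,\varepsilon)$-probe yields a $(2n,\,2(5/6)^r,\,r\varepsilon)$-probe for every integer $r\ge1$.*

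### 6.3. Bounding the design complexity

The design complexity is witnessed by a bounded conditional mean of Gaussian noise.

**Lemma 6.3 (Witness).** *Let $n>0$ and $\xi=Z/\sqrt n$. There is a random variable $J$, jointly distributed with $\xi$ and taking at most $2G$ values, such that $V=\mathbb E[\xi\mid J]$ lies in $[-1,1]^N$ and $\mathbb E\|V\|\ge K(n)/2$.*

A signal that a probe cannot detect has small group means.

**Lemma 6.4 (Weak signals).** *If an $(n,\frac14,\varepsilon)$-probe exists, then $\|v\|\le16\varepsilon(1+\sqrt8\,|v|_n)$ for every $v\in[-1,1]^N$.*

We connect the two lemmas by an iteration. Feed the witness to a probe and replace it by its posterior mean. The group means barely change, but the signal becomes weaker, because a conditional mean of Gaussian noise is controlled by the information behind it.

**Proposition 6.1 (Repeated compression).** *Suppose that an $(n,\eta,\varepsilon)$-probe exists, with $n>0$, $\sum_xn_x\ge1$ and $\eta\le1/(4\ell)$. Let $\bar D=\min\{\sum_xn_x,\log(2G)\}$ and $\lambda=2\bar D^{1/\ell}$. Then $K(\lambda n)\le175\,\ell\varepsilon$.*

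*Proof.* Assume equality in (P1). Apply Lemma 6.3 to $\xi=Z/\sqrt{\lambda n}$, and call the witness $V_0$. Let $\mathcal F_0$ be generated by $J$.

For $i=1,\dots,\ell$, feed $V_{i-1}$ to a fresh copy of the probe, with background $B_i$, multiplier $W_i$ and message $U_i$. Let $\mathcal F_i$ be generated by $(B_1,\dots,B_i,U_i)$. Note that $J$ and the earlier messages are forgotten. Define

$$V_i=W_i\,\mathbb E[V_{i-1}\mid\mathcal F_i]\in[-1,1]^N.$$

*The group means barely change.* The decoder is $\mathcal F_i$-measurable, and $V_i=\mathbb E[W_iV_{i-1}\mid\mathcal F_i]$. So (P3), Jensen's inequality and the triangle inequality give $\mathbb E\|W_iV_{i-1}-V_i\|\le2\varepsilon$. Since $W_i$ is independent of $V_{i-1}$, Jensen's inequality also gives $\mathbb E\|W_iV_{i-1}\|\ge(1-\eta)\mathbb E\|V_{i-1}\|$. As $(1-\eta)^\ell\ge\frac34$, we obtain

$$\mathbb E\|V_\ell\|\ge\frac34\,\mathbb E\|V_0\|-2\ell\varepsilon\ge\frac38K(\lambda n)-2\ell\varepsilon.\tag{6.4}$$

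*The signal weakens geometrically.* Given $\mathcal F_{i-1}$, the pair $(B_i,U_i)$ is independent of $Z$. By induction and the tower property,

$$V_i=W_1\cdots W_i\,\mathbb E[\xi\mid\mathcal F_i].$$

Any distribution with mean $u$ has divergence at least $\|u\|_2^2/2$ from the standard Gaussian. Apply this to the conditional law of $Z$ given $\mathcal F_i$, and use $|W_j|\le1$. With $I$ denoting mutual information,

$$e_i:=\mathbb E|V_i|_n^2\le\frac1\lambda\,\mathbb E\big\|\mathbb E[Z\mid\mathcal F_i]\big\|_2^2\le\frac2\lambda\,I(Z;\mathcal F_i).\tag{6.5}$$

For $i=0$ we have $I(Z;J)\le\log(2G)$ and $\lambda\ge2$. We also have $|V_0|\le1$. Hence $e_0\le\bar D$.

For $i\ge1$, the backgrounds are independent of $Z$, and $U_i$ is generated from $(B_i,V_{i-1})$. Data processing and (P2) give

$$I(Z;\mathcal F_i)\le I(V_{i-1};U_i\mid B_1,\dots,B_i)\le\mathbb E\,\mathrm{KL}(\mathsf P_{B_i,V_{i-1}}\|\mathsf P_{B_i,0})\le e_{i-1}.$$

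Together with (6.5), this yields $e_\ell\le(2/\lambda)^\ell\bar D=1$. By Lemma 6.4, $\mathbb E\|V_\ell\|\le16(1+\sqrt8)\varepsilon\le62\varepsilon$. Now (6.4) gives $K(\lambda n)\le\frac83(2\ell+62)\varepsilon\le175\,\ell\varepsilon$. ∎

### 6.4. Proof of Theorem 4.2

Adding $T/N$ to every $n_x$ preserves (P2) and makes $n$ positive. We do so before applying Proposition 6.1.

For (b), use Lemma 6.1 with $\eta=1/(4\ell)$. The design has total mass at most $5\ell T$. Hence $\bar D\le5\ell D$ and $\lambda\le10D^{1/\ell}$. Proposition 6.1 gives $K_{50\ell D^{1/\ell}T}\le700\,\ell M$.

For (a), let $\ell=\lceil L\rceil$. Use Lemma 6.1 with $\eta=\frac14$, and then Lemma 6.2 with $r=\lceil\log(8\ell)/\log(6/5)\rceil$. The resulting probe has $\eta\le1/(4\ell)$, error $4rM$ and total mass at most $9T$. Thus $\lambda\le2(9D)^{1/\ell}\le12$, and Proposition 6.1 gives $K_{108T}\le700\,\ell rM$. By (3.2), $K_T\le CL\log L\cdot M$.

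Taking the infimum over policies proves both parts. Only outcomes $\pm1$ were used. ∎

### 6.5. Proof of Theorem 4.3

Each group will consist of $\ell$ pieces, each described by a parity function. The description of a piece contains that of the piece below it, at a position given by a short address. An active policy reads the address and then reads only that position. A static design does not know where to read.

**The population.** Let $h=\ell\log_2b$. An *address* is $\alpha=(\alpha_2,\dots,\alpha_\ell)\in[b]^{\ell-1}$, encoded as a nonzero string in $\mathbb F_2^h$. A *secret* is a string $s\in\mathbb F_2^{hb^\ell}$. Put $s_\ell=s$, and let $s_{k-1}$ be the $\alpha_k$-th of the $b$ equal blocks of $s_k$. Write $w_k=(\alpha,s_k)$.

Level $k\in[\ell]$ has $b^{\ell-k}$ *regions*. The cells of each are indexed by $\mathbb F_2^h\times\mathbb F_2^{hb^k}$. All regions have the same population, spread evenly over their cells. There are at most $2b^{\ell-1}\le2^h$ regions.

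A group is specified by an address, a secret, and one region $r_k$ at each level. It consists of the cells $x\in r_k$ with $\langle w_k,x\rangle=0$, for all $k$. Thus $\log_2G\le hb^\ell+h+\ell h\le3hb^\ell$. Since $h\le b^\ell/2$, we have $\log(2G)\le b^{3\ell}$.

Let $\chi_w(x)=(-1)^{\langle w,x\rangle}$, and let $f_r(w)$ be the average of $\theta_x\chi_w(x)$ over region $r$. The mean of a group is

$$\mu_g=\frac1\ell\sum_{k=1}^\ell\big(f_{r_k}(0)+f_{r_k}(w_k)\big).\tag{6.6}$$

**An active policy.** For a set $S$ of coordinates and a string $p\in\mathbb F_2^S$, let $\omega_S(p)=\sum_{w:\,w_S=p}f_r(w)^2$. These weights sum to at most one, by Parseval's identity. Draw a uniform cell $x\in r$, obtain $x'$ by redrawing its coordinates in $S$, and sample outcomes $Y,Y'$ from the two cells. Parseval's identity in the remaining coordinates gives

$$\mathbb E\big[YY'\chi_p(x_S+x'_S)\big]=\omega_S(p),\qquad\text{and we have}\qquad\mathbb E(YY')^2\le1.$$

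By median of means, $C\ell^4(|S|+\log(1/\delta))$ such pairs estimate all the weights to within $1/(4\ell^2)$, with probability at least $1-\delta$. The $2\ell^2$ strings with the largest estimates then include every string of weight at least $1/\ell^2$. We call this a *search on $S$*.

The policy proceeds as follows.

1. In every region of level $k\ge2$, search on the address coordinates.
2. For each valid address $\alpha$ found there, search on the address coordinates together with block $\alpha_k$.
3. Each string found in step 2 with a valid address is a guess for $w_{k-1}$. It determines guesses for $w_1,\dots,w_{k-2}$ as well. Add each guess to a list kept for its level.
4. In every region $r$, use fresh uniform samples to estimate $f_r(w)$ to within $1/\ell$, for $w=0$ and for each $w$ on the list of its level. Estimate all other coefficients by zero.
5. Evaluate (6.6) and clip the result to $[-1,1]$.

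Each list has at most $4\ell^42^h$ entries. Since $\ell\le h$, there are $2^{O(h)}$ searches and estimates. Taking $\log(1/\delta)=Ch$, all of them succeed with probability at least $1-1/\ell$.

Steps 1 and 2 cost $C\ell^6hb^{k-1}$ samples per region of level $k$. Step 4 costs $C\ell^2h$ per region. The total is at most

$$T=\lceil C\ell^7hb^{\ell-1}\rceil.$$

Suppose that all searches and estimates succeed, and fix a group. Let $k^*$ be the highest level with $|f_{r_k}(w_k)|\ge1/\ell$, or zero if there is none. Above $k^*$ the coefficients are smaller than $1/\ell$. Below $k^*$, the searches in $r_{k^*}$ have put every $w_k$ on its list. So every coefficient in (6.6) is estimated to within $1/\ell$, except possibly $f_{r_{k^*}}(w_{k^*})$, whose error is at most one.

The error is therefore at most $3/\ell$, simultaneously for all groups. The failure event adds at most $2/\ell$ in expectation.

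**Static designs.** Fix a list of $T'\le hb^\ell/2$ cells, of which $T_k$ lie at level $k$. It suffices to bound the Bayes error from below for each such list.

Draw the regions, the address and the secret uniformly and independently. Let the outcome be $\chi_{w_k}(x)$ on region $r_k$, and zero on all other regions. Reveal the regions and the address to the estimator.

A sample at $x=(y,z)\in r_k$ reveals exactly the linear form $\langle z,s_k\rangle$. Let $E_k\subseteq H_k:=\mathbb F_2^{hb^k}$ be the span of these vectors $z$. It depends only on $r_k$, and $\mathbb E\dim E_k\le T_k/b^{\ell-k}$.

Identify $H_{k-1}$ with block $\alpha_k$ of $H_k$, so that $H_1\subset\dots\subset H_\ell$. The forms in $s$ that the data determine are those in $E=\sum_kE_k$. Every other form is uniformly distributed given the data. Define

$$F_\ell=E_\ell,\qquad F_{k-1}=E_{k-1}+(F_k\cap H_{k-1}).$$

The modular law and downward induction give $E\cap H_k=F_k+\sum_{j<k}E_j$. In particular, $E\cap H_1=F_1$.

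As a subspace of $H_k$, $F_k$ is independent of $\alpha_k$. Its intersections with the $b$ blocks form a direct sum, so their dimensions add up to at most $\dim F_k$. Therefore

$$\mathbb E\dim F_{k-1}\le\frac{T_{k-1}}{b^{\ell-k+1}}+\frac{\mathbb E\dim F_k}b,\qquad\text{and so}\qquad\mathbb E\dim F_1\le\frac{T'}{b^{\ell-1}}\le\frac{\dim H_1}2.$$

With probability at least $\frac12$, then, some linear form in $s_1$ is undetermined.

Let $s'$ be an independent draw from the posterior. With probability at least $\frac14$ we have $s'_1\ne s_1$, and hence $s'_k\ne s_k$ for every $k$. By (6.6), the group specified by the chosen regions, $\alpha$ and $s$ then has mean $1$ under $s$ and mean $0$ under $s'$.

The estimator has the same expected error against $s$ and against $s'$. By the triangle inequality, this error is at least $\frac18$. Finally, $hb^\ell/2\ge c\ell^{-7}bT$. ∎

## 7. Conclusion

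For arbitrary overlapping groups, the design complexity determines the achievable error up to a factor of about $\log\log G$. Once the scales of the outcomes are known, that factor is all that active sampling can gain, and some families realize it. In minimax terms, learning the scales and then fixing an allocation is therefore nearly optimal far beyond disjoint groups.

Three questions remain. The two sides of Corollary 4.1 differ by a factor $(\log\log\log G)^2$. We have not given an efficient implementation of Design-UCB for exponentially many cells or groups. And our treatment of unknown scales needs a pilot that bounds them up to a constant, which requires structure when most cells go unsampled.

## Appendix A. Proof of Theorem 4.1

Condition on a first wave for which $\mathcal A$ holds. Then $|\theta-\hat m|\le\hat\sigma$. So $|\langle a_g-c_g,\theta-\hat m\rangle|$ is at most the first term of (3.1) at scale $\hat\sigma$.

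Fix a nonzero increment $u$ at level $j$. Put $\tau=2^{-j/2}d(u)$ and $\zeta_t=u_{X_t}(Y_t-\hat m_{X_t})/n_{X_t}$. The $\zeta_t$ are independent, with

$$\sum_t\mathbb E\zeta_t=\langle u,\theta-\hat m\rangle,\qquad\sum_t\mathbb E\zeta_t^2\le d(u)^2.$$

Clipping at $\tau$ changes the first sum by at most $d(u)^2/\tau=2^{j/2}d(u)$. For $y\ge2$, Bernstein's inequality shows that $\sum_t[\zeta_t]_\tau$ is within

$$d(u)\sqrt{2y2^j}+\tfrac43\tau y2^j\le3y\,2^{j/2}d(u)$$

of its mean, with probability at least $1-2e^{-y2^j}$.

The total failure probability over all increments is at most $\sum_{j\ge1}2(4e^{-y})^{2^j}\le Ce^{-y}$. Sum over $j$, apply Lemma 3.1 and integrate over $y$. The conditional expected error is at most $CK_{T'}(\hat\sigma)$.

The Gaussian term of (3.1) is convex and even in each $\sigma_x$, so it is nondecreasing in $\sigma_x>0$. Both terms are homogeneous in $\sigma$. With (3.2), this gives $K_{T'}(\hat\sigma)\le\sqrt2\,\rho K_T(\sigma)$.

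If $(m,\sigma)$ is known, the first wave is unnecessary and the policy is static. ∎

## Appendix B. Auxiliary lemmas

**Proof of Lemma 6.2.** Take $r$ independent copies of the probe. Define, coordinatewise,

$$S_0=0,\qquad u_i=\frac{1-S_{i-1}^2}4,\qquad S_i=S_{i-1}+u_iW_i.$$

Feed $u_iv$ to copy $i$, and add up the decoders. The new multiplier is $S_r$, and (P3) holds with error $r\varepsilon$.

Fix a coordinate. The identities

$$1\mp S_i=(1\mp S_{i-1})\big(1\mp(1\pm S_{i-1})W_i/4\big)$$

show that $|S_i|<1$. For $Q_i=(1-S_i)/(1+S_i)$ they give

$$\frac{Q_i}{Q_{i-1}}=1-\frac{W_i/2}{1+(1-S_{i-1})W_i/4}.$$

This ratio is at most $1-W_i/3$ when $W_i\ge0$, and at most $1-W_i$ when $W_i<0$. In both cases it is at most $\frac43-\frac23W_i$, whose mean is at most $\frac56$. Hence $\mathbb EQ_i\le(5/6)^i$. Since $1-S_r\le2Q_r$, (P1) follows.

Given the backgrounds, the messages are independent, so their divergences add. Each $u_i$ is independent of $B_i$, and $u_i^2\le Q_{i-1}/4$. Therefore $\sum_i\mathbb Eu_i^2\le2$ in each coordinate, which gives (P2) with design $2n$. ∎

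**Proof of Lemma 6.3.** Index the vectors $\pm a_g$ by $j\in\{\pm1,\dots,\pm G\}$, and let

$$K'=\inf_{(c_j)}\Big[\max_j\|a_j-c_j\|_1+\mathbb E\max_j\langle c_j,\xi\rangle\Big].$$

Using $(c_g-c_{-g})/2$ in (3.1), together with the symmetry of $\xi$, shows that $K(n)\le K'$.

The two terms in the bracket are the support functions of the sets

$$\mathcal U_1=\Big\{(u_j):\sum_j\|u_j\|_\infty\le1\Big\},\qquad\mathcal U_2=\Big\{\big(\mathbb E[\xi\varphi_j(\xi)]\big)_j:\ \varphi_j\ge0,\ \sum_j\varphi_j=1\Big\}.$$

Both sets are convex, compact and contain zero. The infimal convolution of their support functions is finite, so it equals the support function of $\mathcal U_1\cap\mathcal U_2$. Hence $K'=\sum_j\langle a_j,u_j\rangle$ for some $u$ in the intersection, with associated functions $\varphi_j$.

Choose a probability vector $p$ with $p_j\ge\|u_j\|_\infty$. Draw $J$ with $\mathbb P(J=j\mid\xi)=(\varphi_j(\xi)+p_j)/2$. Then

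$$\mathbb E[\xi\mathbf 1_{J=j}]=u_j/2,\qquad\mathbb P(J=j)\ge\|u_j\|_\infty/2.$$

So $V=\mathbb E[\xi\mid J]$ lies in $[-1,1]^N$, and $\mathbb E\|V\|\ge\mathbb E\langle a_J,V\rangle=K'/2$. ∎

**Proof of Lemma 6.4.** By scaling $v$ down, it suffices to show that $\|v\|\le16\varepsilon$ when $|v|_n^2\le\frac18$.

Choose $g$ attaining $\|v\|$. Put $v'_x=|v_x|\operatorname{sign}(a_{g,x})$ and $A=\langle a_g,v'\rangle\ge\|v\|$. The variable $A-\langle a_g,Wv'\rangle$ is nonnegative and has mean at most $A/4$. So $\langle a_g,Wv'\rangle\ge A/2$ with probability at least $\frac12$.

By (P2) and Pinsker's inequality, the pairs $(B,U)$ for the inputs $v'$ and $0$ can be coupled to agree with probability at least $\frac34$. Both events then hold with probability at least $\frac14$, and in that case the two decoding errors add up to at least $A/2$. By (P3), $A/8\le2\varepsilon$. ∎

## Appendix C. Proofs for Section 5

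**Proof of Corollary 5.1.** (a) In each cell, apply median of means to $Y$, and to $(Y-Y')^2/2$ for independent pairs. The second variable has mean $\sigma_x^2$ and variance at most $\kappa\sigma_x^4$. With probability at least $1-\delta$ we obtain $|\hat m_x-\theta_x|\le\sigma_x$ and $\tilde\sigma_x^2/\sigma_x^2\in[\frac12,\frac32]$ for all $x$. Set $\hat\sigma=2\tilde\sigma$. Then

$$\mathbb E(Y-\hat m_x)^2\le2\sigma_x^2\le\hat\sigma_x^2\le6\sigma_x^2.$$

(b) We may assume that the features span $\mathbb R^d$. Choose $d$ cells whose features have the largest absolute determinant. By Cramer's rule, every $\phi_x$ is a combination of these features with coefficients in $[-1,1]$.

Median of means for $Y^2$, with $C\kappa d^2\log(2d/\delta)$ samples in each chosen cell, estimates its $\log\sigma_x$ to within $1/(3d)$. Linear extrapolation gives $|\log(\tilde\sigma_x/\sigma_x)|\le\frac13$ in every cell. Set $\hat m=0$ and $\hat\sigma=e^{1/3}\tilde\sigma$. ∎

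**Proof of Corollary 5.2.** Write $|\cdot|$ for the norm. Take a $\frac12$-net $\{y_j\}$ of the dual unit ball, with at most $5^G$ points. For every $e\in\mathbb R^G$,

$$\tfrac12|e|\le\max_j|\langle y_j,e\rangle|\le|e|.$$

Apply Theorems 4.1 and 4.2(a) to the weight vectors $\sum_gy_{j,g}a_g$, for which $L\le CL'$. Any policy for the original problem estimates these targets with no larger error. Conversely, given estimates $\hat\nu_j$ of the targets, output a minimizer $\hat\mu$ of $\max_j|\langle y_j,\hat\mu\rangle-\hat\nu_j|$. This loses a factor of at most four. ∎

**Proof of Corollary 5.3.** We use the seminorm $\|\cdot\|$ of Section 6. Run the policy on uniform random signs, and let $O$ be the set of unsampled cells. Given the transcript, the signs on $O$ are still uniform. So $\mathbb E\|\epsilon\mathbf 1_O\|\le M$ for an independent sign vector $\epsilon$.

Let $S$ be the set of cells sampled with probability more than $\frac12$. Then $|S|\le2T$. Averaging over $O$ by Jensen's inequality, and then applying the contraction principle, gives $\mathbb E\|\epsilon\mathbf 1_{S^c}\|\le2M$.

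Now restrict the weights to $S^c$, and consider a noisy instance with outcomes $\pm1$ and means $\theta$. Run the policy on the vector that is zero on $S$ and equals one independent draw $Y_x$ at each other cell. This takes at most $T$ samples. By symmetrization,

$$\mathbb E\|(Y-\theta)\mathbf 1_{S^c}\|\le2\,\mathbb E\|\epsilon\mathbf 1_{S^c}\|\le4M.$$

We thus have an active policy with error at most $5M$ for the restricted noisy problem. By Theorems 4.2(a) and 4.1, a static policy with $T$ samples estimates the contribution of $S^c$ with error at most $CL\log L\cdot M$. Sampling all of $S$ gives the remaining contribution exactly. ∎
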